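# Dimension-free risk and cross validation in ridge regression with arbitrarily correlated samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atanasov, Zavatone-Veth and Pehlevan derived the risk of ridge regression on correlated Gaussian samples in the proportional limit, together with an estimator of it, the CorrGCV. We prove that their formula for the out-of-sample risk holds at finite size for every sample covariance, feature covariance, aspect ratio and ridge. The relative error is of order $\nu^{-1/2}$ with an absolute constant, where $\nu$ is an explicit effective number of residual degrees of freedom. This rate is optimal. In the same generality we show that the ratio of the CorrGCV to the risk is close to a weighted $\chi^2$ variable. This gives a necessary and sufficient condition for consistency as $\nu\to\infty$, which fails for interpolation on a two-point moving average. We construct a reweighted estimator that attains the rate $\nu^{-1/2}$ without that condition. Finally, we extend the risk formula and the consistency results to non-Gaussian data, with no bound on the covariance spectra and no lower bound on the ridge.

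## I. Introduction

Cross validation treats a held-out example as if it were new. In a time series, its neighbors in the training set already carry information about it. The difficulty is greatest when the sample-sample covariance is badly conditioned, as it is under long memory, smoothing or differencing.

For independent samples, the risk of ridge regression and the generalized cross validation estimator (GCV) [2] are well understood when dimension and sample size grow proportionally [3]. Cheng and Montanari [4] and Misiakiewicz and Saeed [5] replaced this limit by dimension-free bounds on the relative error. For correlated samples, Atanasov, Zavatone-Veth and Pehlevan [1] computed the proportional limit of the risks for Gaussian data by summing planar diagrams. Their main result [1, Thm. IV.2] makes the test error a computable multiple of the training error when noise and covariates share their correlations. This defines the CorrGCV. They list dimension-free relative bounds and non-Gaussian universality as open problems.

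Other work on dependent samples has stayed close to the proportional setting. Moniri and Hassani [6] proved universality of the estimation error for sub-Gaussian data, with independent noise and a random isotropic teacher. Luo, Li and Sur [7] gave a consistent GCV for right-rotationally invariant designs with bounded singular values. Lahiry and Tieplova [8] treated several groups of autoregressive features at a fixed ridge. Huang, Ye, Laha and Austern [9] allowed sums of separable Gaussian designs and a vanishing ridge, under a uniform bound on the variance profile. Deitmar [10] obtained non-asymptotic resolvent approximations for separable mixtures, with constants that depend on operator norms and on the spectral parameter. The models of [7–10] include some that we do not consider, but these results do not give relative bounds uniform in the covariances and the ridge.

Here we prove such bounds for the model of [1], with absolute constants. At this precision one sees that the training error can remain random when the test error concentrates. We identify its law, determine exactly when the CorrGCV is consistent, and give an estimator that works in the remaining cases, which we call the **LevGCV**. We then remove the Gaussian assumption.

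The proofs use the second-order Stein formula [11] and a weighted version of a $\chi^2$ bound of Bellec [12]. They also use linearization, a continuity argument and entrywise interpolation, as in the theory of local laws [13]. The constants are absolute because of a normalization adapted to the sample covariance, and because exact conservation laws control the direction that becomes unstable at the double descent peak.

## II. Setup and notation

Let $K\in\mathbb R^{T\times T}$ and $\Sigma\in\mathbb R^{N\times N}$ be nonzero positive semidefinite matrices, and let
$$X=K^{1/2}Z\Sigma^{1/2},\qquad y=X\bar w+\sigma K^{1/2}\xi+\epsilon_0 .$$
Until Section VI, the entries of $Z$ and $\xi$ are independent standard Gaussians. The vectors $\bar w$ and $\epsilon_0$ are deterministic. The noise is **matched** if $\epsilon_0=0$. Any other noise independent of $X$ is covered by conditioning on it.

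For $\lambda>0$, let $\hat w=(X^\top X+\lambda T)^{-1}X^\top y$ and $r=y-X\hat w$. The risks are
$$\hat R_{in}=\|r\|^2/T,\qquad R_{out}=(\bar w-\hat w)^\top\Sigma(\bar w-\hat w)+\sigma^2 .$$
Here $\|\cdot\|$ is the Euclidean or Frobenius norm. We write $\|\cdot\|_{op}$ for the operator norm and $\lesssim$ for inequality up to an absolute constant.

The **renormalized ridges** $\kappa,\tilde\kappa>0$ of [1] are defined by
$$P=\Sigma(\Sigma+\kappa)^{-1},\quad Q=K(K+\tilde\kappa)^{-1},\quad \operatorname{Tr}P=\operatorname{Tr}Q=d,\quad \kappa\tilde\kappa d=\lambda T .$$
They exist and are unique. Indeed, $\kappa$ and $\tilde\kappa d=\operatorname{Tr}K(I-Q)$ are decreasing functions of $d$, and their product runs from $\infty$ to $0$. Set
$$q=\|Q\|_{op},\qquad n=\frac dq,\qquad \gamma=\frac{\operatorname{Tr}P^2\,\operatorname{Tr}Q^2}{d^2},\qquad \boxed{\nu=(1-\gamma)\,n.}$$
We think of $n$ as an effective sample size and of $\nu$ as the **residual degrees of freedom**. We abbreviate $\omega=\nu^{-1/2}$ and $\Lambda=(1-\gamma)^{-1}$.

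**Definition II.1.** We write $Y=\mathcal O(\varepsilon)$ if $\mathbb E\min(1,Y^2)\lesssim\varepsilon^2$.

In particular $\mathbb P(|Y|>t)\lesssim\varepsilon^2/t^2$ for $t\le1$. We often use the following consequence of Markov's inequality. Suppose that a bounded number of variables $Y_k$ are $\mathcal O(\varepsilon)$. Suppose also that, outside an event of probability $\lesssim\varepsilon^2$, we have $|Y|\lesssim\sum|Y_k|$ whenever all $|Y_k|$ are below an absolute constant. Then $Y=\mathcal O(\varepsilon)$.

## III. Deterministic equivalences at finite size

### A. Linearization

We treat samples and features symmetrically, as blocks $j=1,2$ of one space, and write $j'$ for the other block. A matrix on one block is extended by zero. Let $Z$ be a standard Gaussian matrix, let $n>0$, and let $M=\operatorname{diag}(M_1,M_2)$ with $0\preceq M_j\preceq I$ and $M_j\ne0$. Define
$$\mu_j=\frac{\operatorname{Tr}M_j}{n},\quad a_j=\frac{\operatorname{Tr}M_j^2}{n},\quad \Theta=\begin{pmatrix}\mu_2I&0\\0&\mu_1I\end{pmatrix},\quad \mathcal W=\frac1{\sqrt n}\begin{pmatrix}0&Z\\-Z^\top&0\end{pmatrix}.$$
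Call $(M,n)$ **admissible** if $\mu:=\max_j\mu_j\le1$ and $\Theta M\prec I$. Then $\gamma:=a_1a_2<1$, and we define $\nu,\omega,\Lambda$ as before. Put
$$U=\Theta-\mathcal W,\qquad E=(I-MU)^{-1},\qquad \mathcal T=UE,\qquad D=M-\Theta M^2=\operatorname{diag}(D_1,D_2).$$

For ridge regression we use $[Z,\xi]$ in place of $Z$, and
$$M_1=Q/q,\qquad M_2=P\oplus0,\qquad n=d/q. \tag{1}$$
This pair is admissible, with $\mu_1=1$ and $\mu_2=q$, and its $\gamma$ and $\nu$ are those of Section II.

### B. One-point equivalents

**Lemma III.1.** *Let $(M,n)$ be admissible, and let $C_0\succeq0$ be block diagonal with $\operatorname{Tr}C_0\le3$. There is an event $\mathcal A$, with $\mathbb P(\mathcal A^c)\le c_p\nu^{-p}$ for every $p>0$, such that*
$$\mathbb E\big[1_{\mathcal A}\|C_0^{1/2}\mathcal TC_0^{1/2}\|^2\big]\lesssim\omega^2,\qquad 1_{\mathcal A}\|EC_0^{1/2}\|^2\lesssim\Lambda\nu^{2/5}.$$
*The constant $c_p$ depends only on $p$. Moreover, $\operatorname{Tr}(D_1\mathcal T)/\operatorname{Tr}D_1=\mathcal O(\omega)$.*

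*Proof.* See Appendix A.3. ∎

### C. Two-point equivalents

**Lemma III.2.** *Let $(M,n)$ be admissible with $\mu=1$. For a deterministic unit vector $\bar x$, put*
$$x=E\bar x,\qquad z=\mathcal T\bar x,\qquad \rho_j=\Lambda\big(\|\bar x_j\|^2+a_j\|\bar x_{j'}\|^2\big).$$
*Let $S\succeq0$ be supported on block $j$, with trace one and eigenvalues $s_t$. Then:*

1. *$(\|x_j\|^2-\rho_j)/\Lambda=\mathcal O(\omega)$.*
2. *$(n\,z^\top Sz-\rho_{j'})/\Lambda=\mathcal O(\omega+\|S\|+\|S^{1/2}\bar x\|)$.*
3. *If $j=1$ and $\bar x_1=0$, there is a coupling with independent standard Gaussians $g_t$ such that $n\,z^\top Sz/\Lambda=\sum_ts_tg_t^2+\mathcal O(\sqrt\omega)$.*

*Proof.* See Appendix A.4. ∎

## IV. Predicting an independent test point

### A. Matched correlations

Let $\hat d=\operatorname{Tr}X^\top X(X^\top X+\lambda T)^{-1}$. Let $\hat Q=K(K+\hat k)^{-1}$, where $\hat k\in(0,\infty]$ solves $\operatorname{Tr}\hat Q=\hat d$. The estimator of [1], evaluated with the $S$-transform of the finite matrix $K$, is
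$$\mathrm{CorrGCV}=\frac{\|r\|^2}{\operatorname{Tr}K(I-\hat Q)^2}.$$
We compare it with a **leverage-weighted GCV**,
$$\boxed{\mathrm{LevGCV}=\frac{r^\top(I-\hat Q)^{-1}r}{\operatorname{Tr}K(I-\hat Q)}.}$$
With $B=\kappa^2\bar w^\top\Sigma(\Sigma+\kappa)^{-2}\bar w+\sigma^2$, the predictions of [1, Thm. IV.2] read
$$\bar R_{out}=\frac B{1-\gamma},\qquad \bar R_{in}=\frac{\operatorname{Tr}K(I-Q)^2}{T}\,\bar R_{out}.$$
Finally, let $s_t$ be the eigenvalues of
$$S_*=\frac{Q(I-Q)}{\operatorname{Tr}Q(I-Q)} .$$

**Theorem IV.1.** *Assume $\epsilon_0=0$ and $B>0$. For all $N,T,K,\Sigma,\bar w,\sigma$ and $\lambda>0$:*

*(a) $R_{out}/\bar R_{out}=1+\mathcal O(\nu^{-1/2})$.*

*(b) $\mathrm{LevGCV}/R_{out}=1+\mathcal O(\nu^{-1/2})$.*

*(c) Both $\hat R_{in}/\bar R_{in}$ and $\mathrm{CorrGCV}/R_{out}$ equal $1+\mathcal O(\nu^{-1/2}+\|S_*\|)$. Under a coupling with independent standard Gaussians $g_t$, both also equal*
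$$\sum_ts_tg_t^2+\mathcal O(\nu^{-1/4}).$$

*(d) Along any sequence of problems with $\nu\to\infty$, $\mathrm{CorrGCV}/R_{out}\to1$ in probability if and only if $\|S_*\|\to0$.*

*Proof.* See Appendix B. ∎

The constants do not depend on $\lambda$, so (a) passes to the ridgeless limit by bounded convergence. They do not depend on $K$ or $\Sigma$ either, so the theorem applies conditionally when these are random and independent of $(Z,\xi)$.

As a check, take $K=I$. Then $\nu=T-\operatorname{Tr}P^2$ and $\|S_*\|=T^{-1/2}$, and both estimators equal the ordinary GCV.

For general $K$ the two estimators differ in their weights. In an eigenbasis of $K$, with eigenvalues $k_t$, each ratio $r_t^2/[k_t(1-\hat Q_{tt})^2]$ is a noisy leave-one-out estimate of the risk. The CorrGCV averages these with weights $\hat Q_{tt}(1-\hat Q_{tt})$, which may sit on a few modes. The LevGCV uses the leverages $\hat Q_{tt}$, which are spread over at least about $n$ modes.

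### B. Mismatched noise and covariate shift

Let the test covariance be $\Sigma'\succeq0$, and put $R_g=(\bar w-\hat w)^\top\Sigma'(\bar w-\hat w)$. Define
$$B_0=\epsilon_0^\top K(K+\tilde\kappa)^{-2}\epsilon_0,\qquad A=\Sigma^{1/2}(\Sigma+\kappa)^{-1}\Sigma'(\Sigma+\kappa)^{-1}\Sigma^{1/2},$$
$$\bar R_g=\kappa^2\bar w^\top(\Sigma+\kappa)^{-1}\Sigma'(\Sigma+\kappa)^{-1}\bar w+\frac{(B\operatorname{Tr}Q^2+B_0)\operatorname{Tr}A}{d^2(1-\gamma)},$$
$$\bar R_{in}=\frac{\|(I-Q)\epsilon_0\|^2}{T}+\frac{\operatorname{Tr}K(I-Q)^2}{T}\cdot\frac{B+B_0\operatorname{Tr}P^2/d^2}{1-\gamma}.$$

**Theorem IV.2.** *Assume $B+B_0>0$ and $A\neq0$. With $a_1=\operatorname{Tr}Q^2/(qd)$ and $a_2=\operatorname{Tr}P^2/n$,*
$$\frac{R_g}{\bar R_g}=1+\mathcal O\Big(\frac{\omega+(\|A\|_{op}/\operatorname{Tr}A)^{1/2}}{a_1}\Big),\qquad \frac{\hat R_{in}}{\bar R_{in}}=1+\mathcal O\Big(\frac{\omega+\|S_*\|_{op}^{1/2}}{a_2}\Big).$$

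*Proof.* See Appendix B. ∎

Taking $\epsilon_0=0$ and $\Sigma'=\Sigma$ gives a relative bound for the excess risk with matched noise. Taking $\sigma=0$ and averaging $\bar R_g$ and $\bar R_{in}$ over $\epsilon_0$ gives the formulas of [1, Thm. IV.3].

### C. Double descent, long memory and spectral zeros

**The rate is optimal for every invertible $K$.** Take $\Sigma=I$, $\bar w=0$, $N=T+m$ with $1\le m\le T$, and let $\lambda\downarrow0$. Then $\nu=Tm/N\in[m/2,m]$, and
$$R_{out}/\sigma^2=1+\xi^\top(ZZ^\top)^{-1}\xi\overset{d}{=}1+\chi^2_T/\chi^2_{m+1},$$
with independent $\chi^2$ variables. The relative fluctuations are of order $m^{-1/2}$. No deterministic formula can therefore improve on (a), and for bounded $\nu$ the risk need not concentrate.

**Long memory is allowed.** Normalize $\operatorname{Tr}K=T$. Concavity of $k\mapsto k/(k+\tilde\kappa)$ gives $n\ge T/\|K\|_{op}$. Since $\tilde\kappa d\le T$, we have $\kappa\ge\lambda$. Also $\gamma\le\|P\|_{op}$. Hence, for every $N$,
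$$\nu\ge\frac{\lambda}{\lambda+\|\Sigma\|_{op}}\cdot\frac{T}{\|K\|_{op}}.$$
Suppose in addition that $K\succeq k_0I$. At least half of the eigenvalues of $K$ lie in $[k_0,2]$, so $\operatorname{Tr}K(I-Q)^2\ge Tk_0\min(1,\tilde\kappa^2)/18$. Moreover $\|K(I-Q)^2\|_{op}\le\min(\|K\|_{op},\tilde\kappa^2/k_0)$. Thus
$$\|S_*\|^2\le\|S_*\|_{op}\le 18\|K\|_{op}/(k_0^2T).$$

For $K_{ts}=(1+|t-s|)^{-\beta}$ with $0<\beta<1$, the norm $\|K\|_{op}$ is $O(T^{1-\beta})$, and a $T$-independent $k_0>0$ is given in [1]. At fixed ridge and bounded $\Sigma$, the risk formula and both estimators have relative error $O(T^{-\beta/2})$ in any dimension.

**The CorrGCV can be inconsistent.** Let $K$ be tridiagonal, with $1$ on the diagonal and $1/2$ beside it. This is the covariance of a two-point moving average, and the endpoint of the nearest-neighbor family of [1]. Take $\Sigma=I$, $N=2T$ and $\lambda=o(T^{-2})$.

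The eigenvalues of $K$ are $1-\cos\frac{\pi t}{T+1}\ge 2t^2/(T+1)^2$, while $\tilde\kappa=\lambda T/(N-d)\le\lambda$. So $\nu\sim T/2$, and the eigenvalues of $S_*$ are uniformly asymptotic to those of $K^{-1}/\operatorname{Tr}K^{-1}$. By dominated convergence and Theorem IV.1(c),
$$\frac{\mathrm{CorrGCV}}{R_{out}}\ \xrightarrow{\ d\ }\ \frac6{\pi^2}\sum_{t\ge1}\frac{g_t^2}{t^2}.$$
The limit is a rescaled Cramér–von Mises law, with variance $4/5$. In the same problem, the risk formula and the LevGCV have relative error $\mathcal O(T^{-1/2})$.

## V. Computing the estimators

Given $\hat d$, one finds $\hat k$ by bisection on the eigenvalues of $K$. Then
$$\mathrm{LevGCV}=\frac{r^\top Kr+\hat k\|r\|^2}{\hat k^2\hat d}.$$
This requires neither differentiation nor inversion of $K$. It does use $K$ itself, whereas the CorrGCV needs only its spectrum.

Suppose $\lambda$ is chosen by minimizing the LevGCV over a finite grid, and let $0<t<1$. By Theorem IV.1(b), the selected risk is within a factor $(1+t)/(1-t)$ of the best on the grid, except with probability $\lesssim t^{-2}\sum_\lambda\nu(\lambda)^{-1}$.

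## VI. Training on non-Gaussian data

**Theorem VI.1.** *Let the entries of $Z$ and $\xi$ be independent, with mean zero, variance one, and uniformly bounded moments of each order. Assume $\epsilon_0=0$ and $B>0$. Consider any sequence of problems such that, for some fixed $c>0$,*
$$n\to\infty,\qquad N+T\le n^{1/c},\qquad\gamma\le1-c .$$
*Then $R_{out}/\bar R_{out}$ and $\mathrm{LevGCV}/R_{out}$ tend to one in probability. If also $\|S_*\|\le n^{-c}$, so do $\hat R_{in}/\bar R_{in}$ and $\mathrm{CorrGCV}/R_{out}$.*

*Proof.* See Appendix C. ∎

The covariances may be singular or have diverging norms, and $\lambda$ may vanish at any speed. The whole theorem applies to the long-memory example when $N$ is polynomial in $T$. Its first conclusion also applies to the moving average example.

## VII. Conclusion

For Gaussian data with matched noise, the single number $\nu$ bounds the error of the risk formula of [1] and of a computable risk estimator. A second number, $\|S_*\|$, decides whether the CorrGCV is consistent.

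As in [1], we assume a separable covariance and knowledge of the sample correlations. We do not treat test points correlated with the training set. The non-Gaussian theorem excludes the double descent peak and gives no sharp rate. We also do not claim that the coupling error $\nu^{-1/4}$, or the factors $a_j^{-1}$ in Theorem IV.2, are optimal.

## Appendix A: Proofs of the deterministic equivalences

Both lemmas are trivial when $\nu$ is below an absolute constant, so we assume that $\nu$ is large. The index $t$ runs over block 1 and $i$ over block 2. Statements about block 1 transfer to block 2 under $Z\mapsto-Z^\top$.

### 1. Exact identities

The symmetric part of $I-M^{1/2}UM^{1/2}$ is $I-\Theta M\succ0$. Its inverse $\tilde G$ therefore exists and is bounded as a function of $Z$. Hence $E$ exists, and the functions below and their derivatives grow at most polynomially.

Let $G=EM=M^{1/2}\tilde GM^{1/2}$, $J=\operatorname{diag}(I,-I)$ and $\Delta_{ti}=e_te_i^\top-e_ie_t^\top$. Since $U^\top=JUJ$,
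$$E=I+M\mathcal T,\qquad G=M+M\mathcal TM=JG^\top J,\qquad E^\dagger:=I+\mathcal TM=JE^\top J,$$
$$\partial_{ti}E=-G\Delta_{ti}E/\sqrt n,\qquad \partial_{ti}\mathcal T=-E^\dagger\Delta_{ti}E/\sqrt n. \tag{A1}$$
We have $\tilde G^\top(I-\Theta M)\tilde G=\frac12(\tilde G+\tilde G^\top)$ and $\tilde GM^{1/2}=M^{1/2}E^\dagger$. Also $\mathcal WG=\Theta G-\mathcal TM$. Taking traces gives
$$\|D^{1/2}E^\dagger\|^2=\operatorname{Tr}G,\qquad \operatorname{Tr}(\mathcal WG)_{jj}=n\mu_1\mu_2-\operatorname{Tr}D_j\mathcal T. \tag{A2}$$
Because $G_{12}=-G_{21}^\top$, the trace of $(\mathcal WG)_{jj}$ is the same for both $j$. Thus $\operatorname{Tr}D_1\mathcal T=\operatorname{Tr}D_2\mathcal T$.

Put $b_j=\operatorname{Tr}D_j/n>0$. Then
$$\max_jb_j\ge\mu(1-\gamma)/4. \tag{A3}$$
To see this, write $b_j=\mu_j(1-\alpha_j)$, where $\alpha_j=\mu_{j'}a_j/\mu_j\le\mu_{j'}$ and $\alpha_1\alpha_2=\gamma$. Say $\mu=\mu_1$. If $\mu_2\le\frac12$, then $b_1\ge\mu/2$. Otherwise both $\mu_j$ exceed $\frac12$, and $(1-\alpha_1)+(1-\alpha_2)\ge1-\gamma$.

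For all real $y_1,y_2$,
$$\max_j|y_j|\le4\max\Big\{|y_1-a_1y_2|,\ |y_2-a_2y_1|,\ \frac{|b_1y_2+b_2y_1|}{b_1+b_2}\Big\}. \tag{A4}$$
Indeed, call the maximum on the right $m$, and say $b_1\ge b_2$. Then $(b_1+a_1b_2)|y_2|\le(b_1+2b_2)m$, so $|y_2|\le3m$ and $|y_1|\le4m$. The first two entries alone would cost a factor $\Lambda$. The third will come from an exact identity.

### 2. A weighted estimate

For block diagonal $C\succeq0$ and scalar $f(Z)$, let
$$|\nabla f|_C^2=\|C_1^{1/2}\nabla f\|^2+\|(\nabla f)C_2^{1/2}\|^2 .$$
For matrix-valued $f$, sum this over the entries. For $V(Z)$ with rows $V_i$, define $(\partial^*V)_t=\sum_i(Z_{ti}V_i-\partial_{ti}V_i)$.

The second-order Stein formula [11] states that
$$\mathbb E(\langle Z,F\rangle-\operatorname{div}F)^2=\mathbb E\|F\|^2+\mathbb E\operatorname{Tr}[(\nabla F)^2]$$
for vector fields $F$ in the Gaussian Sobolev space $W^{1,2}$. Let $S\succeq0$ live on block 1, and work in its eigenbasis. Applying the formula to each entry of $\partial^*V$ gives
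$$\Big|\,\|S^{1/2}\partial^*V\|_{L^2}-\sqrt{\operatorname{Tr}S}\,\|V\|_{L^2}\Big|\le\big\||\nabla V|_S\big\|_{L^2}. \tag{A5}$$
If the columns of $V$ are indexed by $t$, apply it to $F_{ti}=\sqrt{s_t}V_{it}$. The last term is $\sum(\sqrt{s_{t'}}\,\partial_{t'i'}V_{it})(\sqrt{s_t}\,\partial_{ti}V_{i't'})\le|\nabla V|_S^2$, so
$$\|\operatorname{Tr}(S^{1/2}\partial^*V)\|_{L^2}\le\|VS^{1/2}\|_{L^2}+\big\||\nabla V|_S\big\|_{L^2}. \tag{A6}$$

Given $C_0$, define
$$C=\sum_{k\ge0}2^{-k}M^k\Big(C_0+\sum_j\frac{M_j^2}{\operatorname{Tr}M_j^2}+\sum_j\frac{D_j}{\operatorname{Tr}D_j}\Big)M^k .$$
We use only that $C$ is block diagonal, $\operatorname{Tr}C\le14$, $MCM\preceq2C$, and $C$ dominates each summand in the bracket.

Let $\delta_j=\operatorname{Tr}G_{jj}/n-\mu_j=\operatorname{Tr}(M_j^2\mathcal T)/n$. Put $\ell=\nu^{1/10}$, so that $\omega=\ell^{-5}$, and define
$$F_1=\frac{\|G\|}n,\quad F_2=\frac{\|EC^{1/2}\|}{\sqrt n},\quad F_3=|\delta_1|+|\delta_2|,\quad F_4=\|C^{1/2}\mathcal TC^{1/2}\|,\quad \Psi=\sum_{k=1}^4\ell^{5-k}F_k .$$
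Then $\|C^{1/2}G\|=\|GC^{1/2}\|\le\sqrt{2n}\,F_2$ and $\|C^{1/2}EC^{1/2}\|\le14+\sqrt2F_4$.

Let $\bar x$ be any deterministic matrix, and put $x=E\bar x$ and $z=\mathcal T\bar x$. For block diagonal $0\preceq S\preceq C$, (A1) gives
$$|\nabla x|_S\lesssim\frac{\|GS^{1/2}\|\|x\|+\|G\|\|S^{1/2}x\|}{\sqrt n}\lesssim F_2\|x\|+\sqrt nF_1\|S^{1/2}x\|. \tag{A7}$$
It also gives $|\nabla F_3|_C\lesssim n^{-3/2}\|G\|\|GC^{1/2}\|$ and $|\nabla F_4|_C\lesssim F_2\|C^{1/2}EC^{1/2}\|$. Hence, on $\{\Psi\le4\}$,
$$|\nabla F_1|_C+|\nabla F_3|_C\lesssim F_1F_2,\quad |\nabla F_2|_C\lesssim F_2^2+F_1,\quad|\nabla F_4|_C\lesssim F_2,\quad |\nabla\Psi|_C\lesssim\ell^{-1}. \tag{A8}$$

**Lemma A.1.** *Let $\chi\ge0$ be a bounded function in $W^{1,2}$ that vanishes on $\{\Psi\ge4\}$. Put $h_k=\omega\|\chi\|_{L^2}+\ell^{-k}\||\nabla\chi|_C\|_{L^2}$. Then*
$$\|\chi(F_1+F_2)\|_{L^2}\lesssim h_4,\qquad \Big\|\chi\Big(F_3+F_4+\frac{|\operatorname{Tr}D_1\mathcal T|}{\operatorname{Tr}D_1}\Big)\Big\|_{L^2}\lesssim h_3 .$$

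*Proof.* By (A1), $\sum_i\partial_{ti}x_i$ is row $t$ of $\sqrt n(\mu_2+\delta_2)x_1+G_{12}x_2/\sqrt n$. Since $z_1=\mu_2x_1-Zx_2/\sqrt n$, we obtain
$$\sqrt n\,\chi\,(z_1+\delta_2x_1)=-\partial^*(\chi x_2)-\chi G_{12}x_2/\sqrt n-(\nabla\chi)x_2. \tag{A9}$$
Let $0\preceq S\preceq C$ live on block $j$, with $\operatorname{Tr}S\le1$. Combining (A5), (A7) and (A9),
$$\Big|\|\chi S^{1/2}z\|_{L^2}-\sqrt{\tfrac{\operatorname{Tr}S}n}\,\|\chi x_{j'}\|_{L^2}\Big|\lesssim\Big\|(\chi F_2+|\nabla\chi|_C)\tfrac{\|x\|}{\sqrt n}+\chi(F_1+F_3)\|S^{1/2}x\|\Big\|_{L^2}. \tag{A10}$$
Almost everywhere on the set where $\chi$ or $\nabla\chi$ is nonzero, $F_k\le4\ell^{k-5}$.

*Step 1: $F_1$ and $F_2$.* Take $\bar x=M/\sqrt n$, so that $x=G/\sqrt n$ and $z=(E^\dagger-I)/\sqrt n$. Then $\|x\|/\sqrt n=F_1$ and $\|S^{1/2}x\|\lesssim F_2$. The right side of (A10) is therefore $\lesssim h_4$.

On $\{\Psi\le4\}$ we have $\operatorname{Tr}G\lesssim n\mu$. For $\mu\le\frac12$ this follows from $\|\tilde G\|_{op}\le2$, and otherwise from $F_3\le1$. Let $j$ maximize $b_j$ and take $S=D_j/\operatorname{Tr}D_j$. By (A2) and (A3),
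$$\|S^{1/2}z\|\le\frac{\sqrt{\operatorname{Tr}G}+\sqrt{\operatorname{Tr}D_j}}{n\sqrt{b_j}}\lesssim\omega .$$
So (A10) gives $\|\chi x_{j'}\|_{L^2}/\sqrt n\lesssim h_4$.

Next take $S=M_j^2/n$. Since $\|x_j\|/\sqrt n\le n^{-1/2}+\|S^{1/2}z\|$, (A10) gives the same bound for $x_j$. This bounds $F_1$. Finally, $F_2\le\sqrt{14/n}+\|C^{1/2}z\|$, and (A10) applied to each block of $C/14$ bounds $F_2$.

*Step 2: traces.* Let $S$ also commute with $M$, and take $\bar x=S^{1/2}$. Then $\|x\|/\sqrt n\le F_2$ and $\|S^{1/2}x\|\lesssim1$. Multiply (A9) by $S^{1/2}$, take the trace, and use (A6), (A7) and Step 1. This shows that
$$\mathcal E(S):=\operatorname{Tr}S\mathcal T+\delta_{j'}(\operatorname{Tr}S+\operatorname{Tr}SM\mathcal T)$$
satisfies $\|\chi\mathcal E(S)\|_{L^2}\lesssim h_3$. The same holds for every $SM^k\preceq S$. As $|\delta_{j'}|\le\frac12$, iteration gives
$$\operatorname{Tr}S\mathcal T=\sum_{k\ge0}(-\delta_{j'})^k\big[\mathcal E(SM^k)-\delta_{j'}\operatorname{Tr}SM^k\big].$$
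For $\operatorname{Tr}S=1$ it follows that
$$\|\chi(\operatorname{Tr}S\mathcal T+\delta_{j'})\|_{L^2}\lesssim h_3+\ell^{-2}\|\chi F_3\|_{L^2}.$$

Apply this to $M_j^2/\operatorname{Tr}M_j^2$ and $D_j/\operatorname{Tr}D_j$ for both $j$, and recall that $\operatorname{Tr}D_1\mathcal T=\operatorname{Tr}D_2\mathcal T$. This bounds all three entries in (A4) for $(y_1,y_2)=(-\delta_1,\delta_2)$. Absorbing the $\ell^{-2}$ term gives $\|\chi F_3\|_{L^2}\lesssim h_3$. The last display then bounds $\operatorname{Tr}D_1\mathcal T/\operatorname{Tr}D_1$.

*Step 3: $F_4$.* Use (A10) with $\bar x=C^{1/2}$ and with each block of $C/14$ as $S$. Again $\|x\|/\sqrt n=F_2$ and $\|S^{1/2}x\|\lesssim1$, so Steps 1 and 2 give $\|\chi F_4\|_{L^2}\lesssim h_3$. ∎

### 3. Proof of Lemma III.1

We first show that $\Psi$ avoids the interval $[1,2]$. Fix a Lipschitz function $\varphi:\mathbb R\to[0,1]$ that equals one on $[1,2]$ and vanishes outside $(\frac12,4)$. For an integer $p\ge1$, apply Lemma A.1 and (A8) to $\chi=\varphi(\Psi)^p$:
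$$\tfrac12\|\chi\|_{L^2}\le\|\chi\Psi\|_{L^2}\lesssim\ell^4h_4+\ell^2h_3\lesssim p\,\ell^{-1}\|\varphi(\Psi)^{p-1}\|_{L^2}.$$
By induction on $p$,
$$\mathbb P(1\le\Psi\le2)\le c_p\nu^{-p}\quad\text{for every }p. \tag{A11}$$

Now replace $n$ by $s\ge n$, keeping $M$, $Z$ and $C$ fixed. Each pair $(M,s)$ is admissible, and $\nu(s)=s-\gamma n^2/s$ has derivative in $[1,2]$. The matrices $D_j(s)$ and $M_j$ are nonnegative combinations of $D_j(n)$ and $M_j^2$. So $C$ dominates $D_j(s)/\operatorname{Tr}D_j(s)$, and $M^2\preceq M\preceq sC$. In particular (A11) holds at every $s$.

From $s\,\partial_sU=-(\Theta+U)/2$ and $\partial_s\mathcal T=E^\dagger(\partial_sU)E$ we get
$$-2s\,\partial_s\mathcal T=E^\dagger\Theta E+\mathcal TM\mathcal T+\mathcal T .$$
Thus $C^{1/2}(\partial_s\mathcal T+\mathcal T/2s)C^{1/2}$ has trace norm at most $(F_2^2+F_4^2)/2$. Write $M=\sqrt s\,OC^{1/2}$ with $\|O\|_{op}\le1$, and differentiate the expressions for $G$, $E$ and $\delta_j$ in terms of $\mathcal T$. On $\{\Psi_s\le2\}$ this gives $|\partial_sF_k|\lesssim1$, and hence $|\partial_s\Psi_s|\lesssim\nu(s)^{2/5}$.

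For fixed $Z$, each $F_k$ is $O(s^{-1/2})$ as $s\to\infty$, so $\Psi_s\to0$. If $\Psi_n\ge2$, the path must therefore cross $[1,2]$. By (A11),
$$\mathbb P(\Psi_n\ge2)\le\mathbb E\int_n^\infty|\partial_s\Psi_s|\,1\{1\le\Psi_s\le2\}\,ds\le c_p\nu^{-p}.$$

Take $\mathcal A=\{\Psi\le1\}$ and $\chi_0=\min(1,(2-\Psi)_+)$. Then $\||\nabla\chi_0|_C\|_{L^2}\le c_p\nu^{-p}$. Apply Lemma A.1 to $\chi_0$, and then to $\chi=\chi_0(F_1+F_3)$. The latter satisfies $|\nabla\chi|_C\lesssim\ell^{-3}\chi+|\nabla\chi_0|_C$ by (A8). We obtain
$$\|\chi_0F_k\|_{L^2}\lesssim\omega,\qquad\|\chi_0(F_1+F_3)F_k\|_{L^2}\lesssim\omega^2\qquad(k=1,\dots,4), \tag{A12}$$
together with the asserted trace bound. The two displayed claims of Lemma III.1 follow from $C_0\preceq C$ and from $nF_2^2\le n\ell^{-6}=\Lambda\nu^{2/5}$ on $\mathcal A$. ∎

### 4. Proof of Lemma III.2

**A $\chi^2$ bound.** Let $V(Z)$ be a vector in $W^{1,2}$ with $\|V\|\le1$. Let $S=\operatorname{diag}(s_t)\succeq0$ have trace at most one; a general $S$ is reduced to this form by rotating $Z$. Write $\mathbb E_t$ for the expectation over row $Z_t$, and put
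$$V^t=\mathbb E_tV,\qquad\zeta_t=Z_t\cdot V^t,\qquad\iota_t^2=\mathbb E\sum_i\|\partial_{ti}V\|^2,\qquad\iota^2=\sum_ts_t\iota_t^2 .$$
We claim that
$$\|S^{1/2}(\partial^*V-\zeta)\|_{L^2}\lesssim\iota,\qquad\big\|\zeta^\top S\zeta-\|V\|^2\operatorname{Tr}S\big\|_{L^2}\lesssim\|S\|+\iota. \tag{A13}$$

The Gaussian Poincaré inequality gives $\|V-V^t\|_{L^2}\le\iota_t$. The first claim follows by applying (A5) to $V-V^t$ and $e_te_t^\top$.

For the second, let $Y_t=\zeta_t^2-\|V^t\|^2=\langle Z_tZ_t^\top-I,V^tV^{t\top}\rangle$. Then $\mathbb E_tY_t=0$ and $\mathbb EY_t^2\le2$. For $u\ne t$, replacing $V^t$ by $\mathbb E_uV^t$ makes $Y_t$ independent of $Z_u$, and changes it by at most $2\sqrt2\,\iota_u$ in $L^2$. Hence
$$|\mathbb EY_tY_u|=|\mathbb E(Y_t-\mathbb E_uY_t)(Y_u-\mathbb E_tY_u)|\le8\iota_t\iota_u .$$
So $\mathbb E(\sum_ts_tY_t)^2\le2\|S\|^2+8\iota^2$. Replacing each $\|V^t\|^2$ by $\|V\|^2$ costs at most $2\iota$, which proves (A13).

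**Quadratic forms.** Let $k=\min(T,\lceil1/\omega\rceil)$. In part 3, let $\Pi$ project onto the top $k$ eigenvectors of $S$; otherwise put $\Pi=0$. Take
$$C_0=S+\operatorname{diag}(\bar x_1\bar x_1^\top,\bar x_2\bar x_2^\top)+\Pi/k .$$
Since $\bar x\bar x^\top\preceq2C$, we have $\|C^{1/2}z\|+\|C^{1/2}Mz\|\lesssim F_4$. In particular $\bar x_j^\top z_j$ and $\bar x_j^\top M_jz_j$ are $\mathcal O(\omega)$.

Put $\mathcal N=\max(\|x\|,\sqrt\Lambda)$, and note that $\sqrt\Lambda=\sqrt n\,\omega$. Let $\chi=\chi_0/\mathcal N$ and $V=\chi x_2$. Let $0\preceq S'\preceq C$ live on block 1 and have trace at most one. By (A7), (A9) and $x=\bar x+Mz$,
$$|\nabla V|_{S'}+\|S'^{1/2}(\sqrt n\chi z_1+\partial^*V)\|\lesssim|\nabla\chi_0|_C+\chi_0F_2+\chi_0\frac{F_1+F_3}\omega\big(\|S'^{1/2}\bar x\|+F_4\big). \tag{A14}$$
By (A12), the right side has $L^2$ norm $\lesssim\omega+\|S'^{1/2}\bar x\|$. So (A13) yields, for $S'$ on either block $j$,
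$$\frac{n\,z^\top S'z-\|x_{j'}\|^2\operatorname{Tr}S'}{\mathcal N^2}=\mathcal O\big(\omega+\|S'\|+\|S'^{1/2}\bar x\|\big). \tag{A15}$$

**Parts 1 and 2.** Put $y_j=(\|x_j\|^2-\rho_j)/\mathcal N^2$. The numbers $\rho_j$ satisfy
$$\rho_j=\|\bar x_j\|^2+a_j\rho_{j'},\qquad b_1\rho_2+b_2\rho_1=\bar x^\top\Theta\bar x .$$
Expand $\|x_j\|^2=\|\bar x_j+M_jz_j\|^2$, and use (A15) with $S'=M_j^2/n$, whose operator norm is at most $1/n$. This gives $y_j-a_jy_{j'}=\mathcal O(\omega)$.

Antisymmetry of $\mathcal W$ gives $x^\top z=x^\top\Theta x$, that is,
$$z^\top Dz=\bar x^\top\Theta\bar x+z^\top(2\Theta M-I)\bar x .$$
By (A3), $(b_1+b_2)\mathcal N^2\ge\frac14$, and $S'=D_j/\operatorname{Tr}D$ has operator norm at most $4/\nu$. Divide the last identity by $(b_1+b_2)\mathcal N^2$ and apply (A15) to these two matrices. This gives $(b_1y_2+b_2y_1)/(b_1+b_2)=\mathcal O(\omega)$.

By (A4), $y_j=\mathcal O(\omega)$. When $|y_1|+|y_2|\le\frac12$, the bound $\rho_1+\rho_2\le2\Lambda$ forces $\mathcal N^2\le4\Lambda$. This proves part 1, and (A15) with $S'=S$ proves part 2.

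**Part 3.** Here $\rho_2=\Lambda$ and $\rho_1=a_1\Lambda$. Put $\varrho=1/(1+a_1)$. By part 1, both $\Lambda/\mathcal N^2$ and $\|V\|^2$ equal $\varrho+\mathcal O(\omega)$. They are bounded, so this also holds in $L^2$.

Order the $s_t$ decreasingly, and let $V'$ be the expectation of $V$ over the first $k$ rows. By the Poincaré inequality and (A14) with $S'=\Pi/k$,
$$\|V-V'\|_{L^2}^2\lesssim k\omega^2\lesssim\omega .$$
For $t\le k$ set $g_t=Z_t\cdot V'/\|V'\|$, using a fixed unit vector if $V'=0$. These are independent standard Gaussians, independent of $V'$. Both $V^t$ and $V'$ are independent of $Z_t$, and $V^t-V'=\mathbb E_t(V-V')$. Therefore $\|\zeta_t^2-\varrho g_t^2\|_{L^2}\lesssim\sqrt\omega$.

For $t>k$ take fresh independent $g_t$. We have $\sum_{t>k}s_t^2\le\omega$. By (A13), both $\sum_{t>k}s_t\zeta_t^2$ and $\varrho\sum_{t>k}s_tg_t^2$ are within $O(\sqrt\omega)$ of $\varrho\sum_{t>k}s_t$ in $L^2$. Finally, $n\,z^\top Sz/\mathcal N^2=\zeta^\top S\zeta+\mathcal O(\omega)$ by (A13) and (A14). Dividing by $\Lambda/\mathcal N^2$ completes the proof. ∎

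## Appendix B: Proofs of Theorems IV.1 and IV.2

**Reduction.** Use the pair (1), and set
$$x_1=-\frac{K^{1/2}r}{q\tilde\kappa\sqrt n},\qquad x_2=\big(\Sigma^{1/2}(\bar w-\hat w),\ \sigma\big),\qquad z=Ux .$$
Let $z_2^\circ$ be the first $N$ coordinates of $z_2$. The relations $r=\epsilon_0+K^{1/2}[Z,\xi]x_2$ and $X^\top r=\lambda T\hat w=\kappa\tilde\kappa d\,\hat w$ become
$$r=(I-Q)\big(\epsilon_0-\sqrt nK^{1/2}z_1\big),\qquad \bar w-\hat w=(\Sigma+\kappa)^{-1}\big(\kappa\bar w+\Sigma^{1/2}z_2^\circ\big). \tag{B1}$$
Substituting into the definition of $x$ gives $x=\bar x+Mz$, where
$$\bar x_1=-\frac{K^{1/2}(K+\tilde\kappa)^{-1}\epsilon_0}{q\sqrt n},\qquad \bar x_2=\big((I-P)\Sigma^{1/2}\bar w,\ \sigma\big).$$
Thus $x=E\bar x$ and $z=\mathcal T\bar x$, with $\|\bar x_1\|^2=nB_0/d^2$ and $\|\bar x_2\|^2=B$. By homogeneity we may assume $\|\bar x\|=1$.

**The empirical ridge.** Put $M_0=M(I-\Theta M)^{-1}$. Then $G=M_0^{1/2}(I+M_0^{1/2}\mathcal WM_0^{1/2})^{-1}M_0^{1/2}$, and the upper right block of $M_0^{1/2}\mathcal WM_0^{1/2}$ is $[X,0]/\sqrt{\lambda T}$. Block inversion gives $\operatorname{Tr}(\mathcal WG)_{11}=\hat d$. Since $D_1=Q(I-Q)/q$, (A2) reads
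$$\hat d-d=-q^{-1}\operatorname{Tr}[Q(I-Q)]\,\operatorname{Tr}S_*\mathcal T .$$
Write $\tilde\kappa/\hat k=1+\vartheta$. Then $I-\hat Q=(I-Q)(I+\vartheta Q)^{-1}$, and so $\hat Q-Q=\vartheta Q(I-Q)(I+\vartheta Q)^{-1}$. Taking traces,
$$\frac{q|\vartheta|}{1+q|\vartheta|}\le|\operatorname{Tr}S_*\mathcal T| . \tag{B2}$$
By Lemma III.1, $\|\vartheta Q\|_{op}=q|\vartheta|=\mathcal O(\omega)$. The matrices $K$, $Q$ and $\hat Q$ commute. Replacing $\hat Q$ by $Q$ therefore changes each estimator by a factor $1+\mathcal O(\omega)$.

**Proof of Theorem IV.1.** Here $\bar x_1=0$, $R_{out}=\|x_2\|^2$ and $\bar R_{out}=\rho_2=\Lambda$. So (a) is Lemma III.2(1). By (B1) and $K(I-Q)=\tilde\kappa Q$,
$$\frac{r^\top(I-Q)^{-1}r}{\operatorname{Tr}K(I-Q)}=n\,z^\top\frac Qd\,z,\qquad\frac{\|r\|^2}{\operatorname{Tr}K(I-Q)^2}=n\,z^\top S_*z. \tag{B3}$$
Since $\|Q/d\|^2\le q/d\le\omega^2$, Lemma III.2(2) gives (b). Parts 2 and 3 of that lemma, with $S=S_*$, give (c).

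Sufficiency in (d) follows from (c). Conversely, consistency and (c) imply $\sum_ts_t(g_t^2-1)\to0$ in probability. These variables have uniformly bounded fourth moments, so their variance $2\|S_*\|^2$ tends to zero. ∎

**Proof of Theorem IV.2.** By (B1), each risk has the form $\|v+Yz_j\|^2$ with deterministic $v$ and $Y$. For $R_g$ we have $j=2$ and $Y^\top Y=A\oplus0$. For $\hat R_{in}$ we have $j=1$ and $Y^\top Y=nK(I-Q)^2/T$.

Put $\tau=\|Y\|^2$ and $\varsigma=\|Y\|_{op}/\|Y\|$. The stated equivalent is
$$\|v\|^2+\tau\rho_{j'}/n\ \ge\ \|v\|^2+\tau a_{j'}\omega^2 .$$
By Lemma III.2(2), $\|Yz_j\|^2-\tau\rho_{j'}/n=\tau\omega^2\,\mathcal O(\omega+\varsigma)$. The cross term is at most $2\|v\|\sqrt\tau\,\varsigma\,|\psi^\top z|$, for a deterministic unit vector $\psi$ in block $j$. Its ratio to the equivalent is at most $\varsigma|\psi^\top z|/(\omega\sqrt{a_{j'}})$. Lemma III.1, with $C_0=\psi\psi^\top+\operatorname{diag}(\bar x_1\bar x_1^\top,\bar x_2\bar x_2^\top)$, gives $\mathbb E[1_{\mathcal A}(\psi^\top z)^2]\lesssim\omega^2$. Both bounds follow. ∎

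## Appendix C: Proof of Theorem VI.1

Decrease $c$ so that $c\le1/10$. Constants may now depend on $c$ and on the moment bounds. We write $Z$ for $[Z,\xi]$.

Let $C_0=M/n$, and let $S$ stand for $Q/d$. For the second assertion, add $S_*$ to $C_0$ and let $S$ range over $Q/d$ and $S_*$. The identities of Appendix B do not use Gaussianity. By (B2) and (B3), it suffices to show that
$$\|x_2\|^2-\Lambda,\qquad n\,z^\top Sz-\Lambda,\qquad\operatorname{Tr}S_*\mathcal T \tag{C1}$$
tend to zero in probability. For Gaussian entries this follows from Section III.

Put $\eta=n^{-c/2}$, so that $\|C_0\|\lesssim\eta^2$. Let $L=C_0^{1/2}E^\dagger$ and $\bar G=G/\sqrt n$. Since $M^2/n\preceq C_0$ and $S\preceq C_0$, both $\bar G$ and $S^{1/2}E^\dagger$ have the form $OL$ with $\|O\|_{op}\le1$. Consider the list
$$\mathcal Y=\big\{x,\ x_2,\ \sqrt nS^{1/2}z,\ ES_*^{1/2},\ L,\ L^\top L/\eta^2\big\}.$$

**Step 1: Gaussian bounds.** For Gaussian $Z$, every $\|y\|$ with $y\in\mathcal Y$ is bounded in probability. Except for the last member, this follows from (A12) and Lemma III.2, because $\nu\asymp n$.

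For the last member, let $f_a$ be an orthonormal eigenbasis of $C_0$ that respects the blocks, with eigenvalues $c_a$. Then
$$\|L^\top L\|^2=\sum_{a,b}c_ac_b\langle Ef_a,Ef_b\rangle^2 .$$
By Lemma III.1 and a union bound, the event $\mathcal B$ that $\max_a\|Ef_a\|^2\lesssim n^{2/5}$ has probability tending to one. For $a\ne b$, the vectors $(f_a\pm f_b)/\sqrt2$ have the same values of $\rho_j$. Polarization and Lemma III.2(1) give $\langle Ef_a,Ef_b\rangle=\mathcal O(\omega)$. That lemma also gives $\|Ef_a\|^2=O(1)+\mathcal O(\omega)$. Hence
$$\mathbb E\big[1_{\mathcal B}\|L^\top L\|^2\big]\lesssim n^{4/5}\omega^2+\|C_0\|^2\lesssim\eta^4 .$$

**Step 2: changing one entry.** Let $H=n^{c'}$, where $c'>0$ is small compared with $c$. Write $\lesssim_H$ for inequality up to a fixed power of $H$. Fix any matrix $Z$ at which $\max_{\mathcal Y}\|y\|\le3H$. Then $\|\bar G\|_{op}\le\|L\|_{op}\lesssim_H\eta$.

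Add $h$ to $Z_{ti}$, where $|h|\le2H$. The resolvent identity gives
$$E(h)=E-\bar G\Omega E,\qquad\mathcal T(h)=\mathcal T-E^\dagger\Omega E/\sqrt n,\qquad L(h)=L-L\Omega\bar G,$$
with $\Omega=h\Delta_{ti}(I+h\bar G\Delta_{ti})^{-1}$. Inverting a $2\times2$ matrix,
$$\Omega=\frac{h(1-h\bar G_{ti})\Delta_{ti}+h^2\Delta'_{ti}}{(1-h\bar G_{ti})^2+h^2\bar G_{tt}\bar G_{ii}}=:\phi_1\Delta_{ti}+\phi_2\Delta'_{ti},\qquad\Delta'_{ti}=\bar G_{ii}e_te_t^\top+\bar G_{tt}e_ie_i^\top .$$

For an array $u_{ti}(h)$, let $[u]_p$ be the $\ell^p$ norm over $(t,i)$ of $\sup_{|h|\le2H}\|u_{ti}(h)\|$. Both $|\phi_1-h|$ and $|\phi_2-h^2|$ are $\lesssim_H|\bar G_{ti}|+|\bar G_{tt}\bar G_{ii}|$, so their $[\cdot]_2$ norms are $\lesssim_H1$.

Call a scalar array **tame** if it equals $u_1h+u_2h^2+u_3(h)$, where $u_1,u_2$ do not depend on $h$ and
$$[u_1]_2+[u_2]_2+[u_3]_1\lesssim_H\eta .$$
We use two sources of tame arrays.

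(i) If $\|\Xi\|\lesssim_H\eta$, then $\operatorname{Tr}\Xi\Omega$ is tame. Take $u_1=\operatorname{Tr}\Xi\Delta_{ti}$ and $u_2=\operatorname{Tr}\Xi\Delta'_{ti}$, and bound $u_3$ by Cauchy–Schwarz.

(ii) Let $\Gamma=\mathsf A\Omega\mathsf B$, where $\|\mathsf A\|,\|\mathsf B\|\lesssim_H1$ and one of the two has operator norm $\lesssim_H\eta$. Write $\Gamma=h\Gamma^0+\Gamma^1$ with $\Gamma^0=\mathsf A\Delta_{ti}\mathsf B$. Then
$$[\Gamma^0]_2\lesssim\|\mathsf A\|\|\mathsf B\|,\qquad[\Gamma^0]_\infty\lesssim\|\mathsf A\|_{op}\|\mathsf B\|_{op},\qquad[\Gamma^1]_2^2\lesssim_H[\Gamma^0]_\infty^2+\sum_a\|\mathsf Ae_a\|^2\|e_a^\top\mathsf B\|^2. \tag{C2}$$
In particular $[\Gamma^0]_\infty+[\Gamma^1]_2\lesssim_H\eta$. So the inner product of two such arrays, or of their transposes, is tame. By (i), $\langle y,\Gamma\rangle$ is tame whenever $\|y\|\lesssim_H1$.

The increment of $\operatorname{Tr}S_*\mathcal T$ is tame by (i), with $\Xi=ES_*E^\dagger/\sqrt n$. The increment of every $y\in\mathcal Y$ except the last has the form (ii), so the increment of $\|y\|^2$ is tame.

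The increment of $y=L^\top L/\eta^2$ is
$$-y\Omega\bar G-(y\Omega\bar G)^\top+\Gamma^\top\Gamma/\eta^2,\qquad\Gamma=L\Omega\bar G .$$
The first two terms are covered by (ii). For the third, we have $\|e_a^\top\bar G\|=\|\bar Ge_a\|\le\|Le_a\|$ and $\sum_a\|Le_a\|^4\le\|L^\top L\|^2\lesssim_H\eta^4$. With (C2), this gives
$$[\Gamma^0]_4+[\Gamma^1]_2\lesssim_H\eta^2,\qquad[\Gamma^0y]_2\lesssim\|L\|\|\bar Gy\|\lesssim_H\eta .$$
Thus $[\Gamma^\top\Gamma/\eta^2]_2\lesssim_H\eta^2$. The squared norm of the third term, and its inner products with the first two, can be put into $u_3$. Its inner product with $y$ is
$$\eta^{-2}\big(h^2\langle\Gamma^0y,\Gamma^0\rangle+2h\langle\Gamma^0y,\Gamma^1\rangle+\langle\Gamma^1y,\Gamma^1\rangle\big),$$
which is tame by the same bounds. So the increment of $\|y\|^2$ is tame for every $y\in\mathcal Y$. These estimates also show that each $\|y\|$ changes by $\lesssim_H\eta$, which is $o(1)$.

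**Step 3: exchange.** Let $\varphi$ be smooth with values in $[0,1]$, equal to one on $[0,1]$ and to zero on $[4,\infty)$. Let $f$ be a fixed smooth function with values in $[0,1]$, with $f(0)=1$ and support in an arbitrarily small ball. Define
$$\Phi(Z)=f\big(\text{the quantities (C1)}\big)\prod_{y\in\mathcal Y}\varphi(\|y\|^2/H^2).$$
The increments of $\Phi$ are tame at every $Z$. If $\max_{\mathcal Y}\|y\|\le3H$, this follows from Step 2 and Taylor's formula, since the quadratic remainder has $[\cdot]_1$ norm $\lesssim_H\eta^2$. Otherwise, by the last sentence of Step 2, $\Phi$ vanishes at $Z$ and at all its modifications.

Let each entry of $Z^\theta$ independently have the non-Gaussian law with probability $\theta$, and the Gaussian law otherwise. Then $\frac d{d\theta}\mathbb E\Phi(Z^\theta)$ is a sum over $(t,i)$. Each term is the expected difference in $\Phi$ between replacing $Z^\theta_{ti}$ by a fresh non-Gaussian variable and replacing it by a fresh Gaussian one.

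Restricting these three variables to $[-H,H]$ costs $O(n^{-p})$ per term for every $p$, and there are polynomially many terms. Given $Z^\theta$, the two values of $h$ have the same first two moments, up to the same negligible error. The $u_1$ and $u_2$ contributions therefore cancel, leaving
$$\Big|\frac d{d\theta}\mathbb E\Phi(Z^\theta)\Big|\lesssim_H\eta ,$$
which tends to zero for small $c'$. By Step 1, $\mathbb E\Phi(Z^0)\to1$. Hence $\mathbb E\Phi(Z^1)\to1$, and the quantities (C1) tend to zero in probability. ∎
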